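# Cycles in Liquid Democracy: A Calculation-Free Proof under Mutual Acceptance

Claude

*Autonomous unpublished manuscript*

## Abstract

Delegation cycles are often regarded as a defect of liquid democracy, but Brill et al. [2026] showed that strategic voters form them. Consider an instance of their default delegation model in general position, with mutual acceptance and all voting probabilities strictly between 0 and 1. Their theorem says that, in any pure Nash equilibrium, each weakly connected component with at least two voters contains exactly one cycle. We give a simpler proof of this theorem at full strength. It uses the same two deviations as the original, but evaluates no expected utility and needs no case distinction, trees, or edge counting. The argument also completes the proof of their companion result for deterministic voters.

## 1 Introduction

In liquid democracy, a participant who does not vote can hand her ballot to someone else, who may pass it on in turn. A ballot can therefore travel around a *delegation cycle*. If delegating rules out voting, such a ballot is wasted. Behrens et al. [2022] instead regard a delegation as a standing fallback, which a voter overrides whenever she takes part. A cycle then preserves its members' ballots unless all of them abstain.

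Brill et al. [2026] turned this view into a game, the *default delegation model*. Their central result is that, under mutual acceptance and uncertain participation, equilibrium forces a cycle into every non-trivial component of the delegation graph. We derive this result from a symmetry: if the nominations of two voters stay within the pair, then in equilibrium each delegates to the other exactly when she accepts the other.

### 1.1 Related Work

**Cycles in Equilibrium.** The only earlier proof we know is that of Brill et al. [2026, Theorem 5]. It views a component without a cycle as a tree, whose sink $i$ receives a delegation from some voter $j$. It then tests two deviations: $i$ delegates back, or $j$ withdraws. We take both deviations from that proof. The same authors also observe, for their Theorem 1(ii), that in an instance with only two voters neither voter's utility depends on the other's choice. We apply this idea to a pair inside an arbitrary instance. Grossi et al. [2026] invoke the cycle result to motivate power measures for graphs with cycles.

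**Strategic Delegation.** Escoffier et al. [2019] study a delegation game without random turnout. They note that a delegating voter must, in equilibrium, accept the voter who represents her. Their symmetrical preferences are the analogue of mutual acceptance.

**Functional Graphs.** It is classical that each component of a finite digraph with all out-degrees equal to one has a unique cycle or self-loop; see Harary [1959]. We include the standard argument by iteration and claim no novelty for it.

### 1.2 Our Contribution

All results on the default delegation model assume general position, as in Brill et al.

**A Simpler Proof.** The original proof writes out four expected utilities and solves two inequalities, one of them through three cases. It also uses separate tree arguments for the existence and the uniqueness of the cycle. We replace the computations by one comparison of outcomes, which serves both voters, and we obtain existence and uniqueness together (Theorem 1). The original is already short and elementary, so the saving is modest in absolute terms. The two deviations that we retain are both needed (Observation 2).

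**Deterministic Voters.** Brill et al. also state that a mutual acceptance instance with an equilibrium has one with a cycle in every non-trivial component, even if voting probabilities 0 and 1 occur. Their proof leaves out two cases. Our symmetric formulation handles all cases together (Theorem 3).

**Variants of the Model.** Our proof uses neither independent turnout nor distances. It needs only two conditions on each pair of voters: either may abstain while the other votes, and their payoffs for being represented by each other have the same non-zero sign. These conditions are also necessary if the conclusion is to hold for every subset of the electorate (Theorem 4).

Theorem 1 is proved in full in Section 3. The remaining proofs are in the Appendix.

## 2 The Default Delegation Model

We recall the model of Brill et al. [2026].

**Default Delegations.** Each voter $i$ in a finite set $V$ nominates a voter $d(i)\in V$, possibly herself. The profile $\boldsymbol d$ defines the graph $G_{\boldsymbol d}$ with edges $(i,d(i))$. A *component* always means a weakly connected component. A *cycle* is a directed cycle on at least two vertices, so self-loops are not cycles.

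**Participation and Ultimate Delegates.** Each voter $i$ votes with probability $p_i$, independently of the others. She is *deterministic* if $p_i\in\{0,1\}$. Let $X$ be the random set of those who vote. The *ultimate delegate* of $i$ is the first member of $X$ in the sequence $i,d(i),d(d(i)),\dots$. If there is none, her ballot is *lost*. For $i\ne j$, let $E_{ij}$ be the event that $i$ abstains and $j$ votes.

**Voter Utility.** Voter $i$ has a position $x_i\in[0,1]$ and a tolerance $\tau_i\ge0$. Her payoff is
$$w_i(j)=\tau_i-|x_i-x_j|$$
if her ultimate delegate is $j$, and $0$ if her ballot is lost. Her *utility* is her expected payoff. A profile is a (pure) *Nash equilibrium* (NE) if no voter can strictly raise her utility by changing only her own nomination.

**Instances.** An instance consists of the positions, probabilities and tolerances. Instances are in *general position*: positions are distinct, and $w_i(j)\ne0$ for $i\ne j$. Voter $i$ *accepts* $j\ne i$ if $|x_i-x_j|\le\tau_i$. Thus representation by $j$ is strictly better for $i$ than a lost ballot if she accepts $j$, and strictly worse otherwise. *Mutual acceptance* means that $i$ accepts $j$ exactly when $j$ accepts $i$.

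## 3 Structure of Nash Equilibria

We begin with the main result.

**Theorem 1** (Brill et al. [2026, Theorem 5]). *Let $\boldsymbol d$ be an NE of an instance that satisfies mutual acceptance and has no deterministic voter. Then each component of $G_{\boldsymbol d}$ with at least two vertices contains exactly one cycle.*

*Proof.* **Step 1: self-loops are isolated.** Let $i\ne j$ satisfy $d(i),d(j)\in\{i,j\}$. Whether $i$ nominates $j$ or herself, her ballot cannot leave the pair. So this choice matters to her only on $E_{ij}$, where it decides between representation by $j$ and a lost ballot. As $E_{ij}$ has positive probability, in equilibrium she nominates $j$ exactly when she accepts $j$. The same holds with $i$ and $j$ exchanged, so
$$d(i)=j\iff i\text{ accepts }j\iff j\text{ accepts }i\iff d(j)=i.$$
In particular, $d(j)=d(i)=i$ is impossible.

**Step 2: each component has exactly one cycle or self-loop.** Since $V$ is finite, the walk $v,d(v),d(d(v)),\dots$ ends up circling a cycle or self-loop $C(v)$. Dropping its first term shows that $C(v)=C(d(v))$, so $C$ is constant on each component. Every cycle or self-loop equals $C(v)$ for each of its own vertices $v$, so the component contains no other.

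By Step 1, a component with at least two vertices contains no self-loop. By Step 2, it therefore contains exactly one cycle. ∎

Step 1 uses the equilibrium condition of both voters. Neither use can be dropped, even if all other deviations are taken into account.

**Observation 2.** *There are two instances satisfying the assumptions of Theorem 1, both with $V=\{i,j\}$, in which the profile $d(j)=d(i)=i$ has exactly one profitable deviation. In the first, it is for $i$ to nominate $j$. In the second, it is for $j$ to nominate herself.*

### 3.1 Deterministic Voters

With deterministic voters, $E_{ij}$ or $E_{ji}$ may have probability zero, and Step 1 can fail. In that case, however, one nomination in the pair can be switched without affecting anybody's incentives. This gives the following result.

**Theorem 3** (stated by Brill et al. [2026, Theorem 7]). *If a mutual acceptance instance has an NE, then it has one in which each component with at least two vertices contains exactly one cycle.*

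Given $d(j)=d(i)=i$, the original proof closes the cycle when $p_i=1$ or $p_j=0$. It refers all other cases to the argument for non-deterministic voters, but that argument also needs $p_j<1$ and $p_i>0$.

For example, take two voters who do not accept each other, with $p_i=1/2$ and $p_j=1$. The profile $d(j)=d(i)=i$ is an NE, while the cycle on $\{i,j\}$ is not. Here the delegation of $j$ has to be withdrawn. Our proof allows both repairs.

### 3.2 Variants of the Model

In a *generalized instance*, the set $X$ has an arbitrary distribution and the payoffs $w_i(j)$ are arbitrary real numbers. A lost ballot still pays $0$. The *restriction* to a non-empty set $S\subseteq V$ has voter set $S$, the same payoffs, and turnout $X\cap S$.

**Theorem 4.** *For a generalized instance, the following are equivalent.*

*(i) For all distinct $i,j\in V$, we have $\Pr[E_{ij}]>0$ and $w_i(j)\,w_j(i)>0$.*

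*(ii) In every NE of every restriction, including the instance itself, each component with at least two vertices contains exactly one cycle.*

In particular, under mutual acceptance and general position, Theorem 1 holds in every metric space. It also holds for correlated turnout, provided that every $E_{ij}$ has positive probability. The necessity of (i) extends the two-voter examples of Brill et al. [2026, Observation 6].

## 4 Conclusion

Under mutual acceptance and without deterministic voters, a pair whose nominations stay within the pair must behave symmetrically in equilibrium. This isolates all self-loops, and finiteness then forces the cycles. The argument does not address the existence of equilibria, which can fail even under mutual acceptance [Brill et al., 2026, Theorem 2]. Nor does it bound the size or width of the cycles, for which positions and probabilities will have to play a role.

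## A Omitted Proofs

### Proof of Observation 2

Let $x_i=0$, $x_j=1/2$ and $p_i=p_j=1/2$. Each voter has exactly one alternative nomination, and the comparison in Step 1 applies to both voters.

If $\tau_i=\tau_j=1$, both strictly prefer nominating the other, so only $i$ gains by deviating. If $\tau_i=\tau_j=1/4$, both strictly prefer nominating themselves, so only $j$ gains. ∎

### Proof of Theorem 3

Call a voter *periodic* if she lies on a cycle or self-loop. Choose an NE $\boldsymbol d$ with as many periodic voters as possible. Step 2 holds for every profile, so it suffices to rule out distinct $i,j$ with $d(j)=d(i)=i$.

Suppose that such voters exist. If both $E_{ij}$ and $E_{ji}$ had positive probability, Step 1 would give a contradiction. So we can write $\{i,j\}=\{a,b\}$ with $\Pr[E_{ab}]=0$. Obtain $\boldsymbol d'$ by switching the nomination of $a$, from $a$ to $b$ or from $b$ to $a$.

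The switch creates either a cycle on $\{i,j\}$ or a self-loop at $j$. In both cases $j$ becomes periodic, $i$ stays periodic, and every cycle or self-loop outside the pair survives. Thus $\boldsymbol d'$ has more periodic voters than $\boldsymbol d$. We reach a contradiction by showing that $\boldsymbol d'$ is an NE.

Voter $a$ faces the same nominations of the others in both profiles, and the switch matters to her only on the null event $E_{ab}$. So she still has no profitable deviation.

Now fix a voter $k\ne a$ and any nomination for $k$, and let the others follow either $\boldsymbol d$ or $\boldsymbol d'$. We claim that, outside $E_{ab}$, voter $k$ gets the same payoff in both profiles. A difference could arise only if her ballot reaches $a$ and $a$ abstains. If $a$ has a self-loop, the ballot is then lost. If $a$ nominates $b$, it moves on to $b$, who also abstains because $E_{ab}$ does not occur. It is again lost: for $k\ne b$ it cannot leave $\{a,b\}$, and for $k=b$ it has returned to its start without meeting anyone who votes.

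Hence every nomination gives $k$ the same utility against $\boldsymbol d'$ as against $\boldsymbol d$, and $d'(k)=d(k)$ remains optimal. So $\boldsymbol d'$ is an NE. ∎

### Proof of Theorem 4

Assume (i), and say that $i$ accepts $j$ if $w_i(j)>0$. Then acceptance is mutual, no payoff $w_i(j)$ with $i\ne j$ is zero, and every $E_{ij}$ has positive probability. These properties pass to restrictions, and they are all that the proof of Theorem 1 uses. This gives (ii).

Conversely, suppose that (i) fails for a pair $i,j$, and restrict the instance to $\{i,j\}$. Put $g_{ij}=\Pr[E_{ij}]\,w_i(j)$ and $g_{ji}=\Pr[E_{ji}]\,w_j(i)$. By the comparison in Step 1, these are the two voters' gains from nominating the other instead of themselves. We have $g_{ij}\,g_{ji}\le0$, so we may name the voters such that $g_{ij}\le0\le g_{ji}$.

In the profile $d(j)=d(i)=i$, the only deviation of $i$ changes her utility by $g_{ij}\le0$, and the only deviation of $j$ changes hers by $-g_{ji}\le0$. The profile is therefore an NE. Its single component has two vertices and no cycle, so (ii) fails. ∎
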